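# Subgroup fairness for all halfspaces in subexponential time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction for individuals with $n$ binary attributes, where every linear threshold function of the attributes defines a subgroup that should be predicted well. Known methods enumerate the subgroups, wait for about $2^n$ arrivals, or assume an optimization oracle. We give an oracle-free algorithm whose time per round and required horizon are both $\exp(O(n^{6/7}\log^3(n/\delta)/\varepsilon))$. Attributes and outcomes may be chosen by an adaptive adversary. On every halfspace $g$, the regret is $\varepsilon T(g)+\delta T$ plus a term of order $\sqrt T$, where $T(g)$ of the $T$ arrivals lie in $g$. The guarantee is therefore meaningful even for subgroups that make up a $2^{-n^{\Omega(1)}}$ fraction of the population. It extends to one-sided feedback and gives subexponential-time agnostic online learning of halfspaces. The main tool is an online partition of an arbitrary point sequence into cells in which every halfspace can be represented with a polynomial margin.

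## 1 Introduction

A lending or admissions system can be accurate overall and still serve some part of the population badly. Blum and Lykouris [BL20] formalized a remedy: on each of many overlapping subgroups, the system should do nearly as well as the best available rule for that subgroup. Sleeping experts achieve this without any statistical assumption on the arrivals.

Their algorithm needs an explicit list of the subgroups, yet the poorly served group is often one that nobody thought to list. They ask whether structure in the subgroups and predictors can remove the linear dependence on the length of the list. A natural test case is the family of halfspaces. It contains every intersection of $n$ basic demographic groups, and every group defined by a weighted score and a cutoff.

Two algorithms are immediate. One keeps sleeping experts for all $2^{\Theta(n^2)}$ halfspaces. The other learns separately on each attribute vector, and may need about $2^n$ arrivals to learn anything. We show that the running time and the horizon can be made subexponential together, even when the arrivals are adversarial.

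### 1.1 Our contribution

Our main result holds for arbitrary weights and assumes no margin.

**Informal Theorem (Theorem 2).** *There is an algorithm with time per round and horizon $2^{O(n^{0.9})}$ that has regret $o(T(g))$ on every halfspace $g$ containing at least a $2^{-n^{0.01}}$ fraction of an adversarial sequence of arrivals.*

The predictors can also be left implicit, and the learner need not see the outcomes of rejected applicants.

**Informal Theorem (Corollary 3 and Theorem 4).** *With time per round and horizon $2^{\tilde O(n^{6/7}/\varepsilon)}$, one can guarantee regret $\varepsilon T$ against every halfspace predictor on every halfspace subgroup. The guarantee of the main theorem also holds in expectation under one-sided feedback.*

These results cannot be obtained by approximating halfspaces in a feature space fixed in advance. Approximating all majorities pointwise already takes $2^{\Omega(n)}$ features [She11]. Features fitted to past arrivals are not enough either, because the adversary can move elsewhere. Our main technical result resolves this difficulty.

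**Informal Theorem (Theorem 1).** *Without seeing labels, one can partition any sequence online into subexponentially many cells, each with a list of embeddings announced in advance. For every halfspace, some embedding in each cell gives an inverse polynomial margin to all but a few points.*

Finally, Section 5 shows that a polynomial-time version of the main theorem would contradict a standard lattice assumption.

### 1.2 Related work

Kearns et al. [KNRW18] and Hébert-Johnson et al. [HKRR18] connect fairness over rich families of subgroups to agnostic learning. Acharya et al. [AAK+24] remove the enumeration of predictors from [BL20] but still enumerate groups. Deng, Hsu and Liu [DHL24] access groups through an optimization oracle, under assumptions on the arrivals. Hsu, Huang and Juba [HHJ24] audit halfspace subgroups under Gaussian attributes.

The closest algorithms assume i.i.d. examples. Diakonikolas, Kane and Ren [DKR25] agnostically learn disjunctions in time $2^{\tilde O(n^{1/3})}$, by restricting the domain and applying polynomial regression [KKMS08]. Alman, Patel and Servedio [APS26] learn functions of $k$ halfspaces from noiseless labels in time $2^{\sqrt n(\log n)^{O(k)}}$. Patel and Vempala [PV26] learn polyhedra with a margin. Esfandiari and Hajiaghayi [EH27] agnostically learn intersections of two halfspaces on the cube in time $2^{O(n/\log\log n)}$.

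If one-way functions exist, efficient batch learning does not imply efficient online learning [Blu94]. We know of no earlier agnostic online learner for halfspaces with time and horizon $2^{n^{1-\Omega(1)}}$, even when the only subgroup is the whole population.

We borrow several ideas:

- The potential combines optimal design [KW60] with an integrality argument like that of Dunagan and Vempala [DV04].
- Lemma 6 is in the spirit of the weight reduction of Frank and Tardos [FT87].
- The filters use Clarkson's reweighting [Cla95], a perceptron argument, and Maurey's sampling method.
- Guessing a Gaussian vector correlated with the unknown normal appears in [APS26].
- The correction applied to that guess is related to the use of Stein's identity in non-Gaussian component analysis [BKS+06].
- Predictions are aggregated by a matrix version [AK07] of sleeping experts [FSSW97, BM07].

## 2 Basic model

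**Online learning with attributes.** Let $\Omega=\{x\in\{0,1\}^n:x_1=1\}$, where the first coordinate carries the threshold. A halfspace is a set $g=\{x\in\Omega:\langle w,x\rangle>0\}$, which we identify with its indicator. We may take $\langle w,x\rangle\ne0$ on $\Omega$. There are at most $2^{n^2}$ halfspaces.

In round $t$ the learner sees $x_t\in\Omega$ and picks a distribution $p_t$ on a finite set $\mathcal F$ of experts. It then sees losses $\ell_{t,f}\in[0,1]$ and incurs $\hat\ell_t=\sum_f p_{t,f}\ell_{t,f}$. The adversary may react to everything that has already happened.

**Subgroup regret.** With $T(g)=|\{t:x_t\in g\}|$, define
$$\mathrm{Reg}(g,f)=\sum_{t:\,x_t\in g}(\hat\ell_t-\ell_{t,f}).$$
We assume that $T$ is known and $T\le4^n$. For longer horizons, a separate experts algorithm for each $x\in\Omega$ already achieves regret $O(\sqrt{2^nT(g)\ln|\mathcal F|})$.

**Conventions.** Fix $\varepsilon,\delta\in(0,1/2]$ and put $\Lambda=\ln(n/\delta)$. The letter $D$ denotes a quantity of the form
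$$D=\exp\!\big(O(n^{6/7}\Lambda^3/\varepsilon)\big),$$
whose absolute constant may change between occurrences. Our upper bounds are trivial if $D\ge4^n$. We therefore assume that $n$ is large and $\Lambda^3/\varepsilon\le n^{1/7}$, so $D=e^{O(n)}$. An event is *overwhelmingly likely* if it fails with probability at most $De^{-n^2}$.

Running times are amortized and count real arithmetic operations. We treat standard numerical routines as exact: Gaussian sampling, matrix functions, one-dimensional integration, and concave programs of polynomial size.

## 3 Subgroup regret from an online decomposition

The following theorem, proved in Section 4, concerns only the attributes.

**Theorem 1.** *There is a randomized online algorithm, using time $D$ per round, that assigns each $x_t$ to one of at most $D$ cells. On opening a cell, it announces a list of at most $D$ maps from $\Omega$ to the unit ball of $\mathbb R^{n+1}$. With probability at least $1-2^{-n}$, the following holds for every halfspace $g$. One can choose in each cell a listed map $u$ and a vector $v$ with $|v|\le1$ so that all but $\varepsilon T(g)+2\delta T+D$ rounds satisfy*
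$$(2g(x_t)-1)\langle v,u(x_t)\rangle\ge\gamma,\qquad\text{where }\gamma=\Omega\big(\varepsilon/(n^{4/7}\sqrt\Lambda)\big).$$

### 3.1 Subgroup regret with full feedback

**Theorem 2.** *There is an algorithm using time $D|\mathcal F|$ per round such that, with probability at least $1-2^{-n}$, every halfspace $g$ and every $f\in\mathcal F$ satisfy*
$$\mathrm{Reg}(g,f)\le\varepsilon T(g)+\delta T+D\sqrt{T\ln(2|\mathcal F|)}.$$
*For $g=\Omega$, only the last term is needed.*

The first informal theorem is the case $\varepsilon=n^{-0.01}$, $\delta=e^{-n^{0.01}}$, with polynomially many experts.

*Proof.* **Features.** There is a polynomial $P:[-1,1]\to[0,1]$ of degree $h=O(\Lambda/\gamma)$ with $P\le\delta$ on $[-1,-\gamma]$ and $P\ge1-\delta$ on $[\gamma,1]$; see, e.g., [GSLW19]. Since $P$ is bounded, its coefficients have absolute sum $2^{O(h)}$.

Reserve a block of coordinates for each cell and each of its maps $u$. In the blocks of the cell of $x_t$, place $(u(x_t)^{\otimes i})_{0\le i\le h}$, and put zeros in all other blocks. Append a constant coordinate, and rescale by a fixed factor to get a vector $\chi_t$ with $|\chi_t|\le1$. Its dimension $d_0$ is at most $D$.

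For each $g$ there is then a vector $\theta_g$ with $|\theta_g|\le D$ and $\langle\theta_g,\chi_t\rangle=P(\langle v,u(x_t)\rangle)$. By Theorem 1,
$$\sum_t\big|g(x_t)-\langle\theta_g,\chi_t\rangle^2\big|\le\varepsilon T(g)+4\delta T+D.\tag{1}$$

**Aggregation.** Let $r_{t,f}=\hat\ell_t-\ell_{t,f}$ and $R_{t,f}=\sum_{s\le t}r_{s,f}\chi_s\chi_s^\top$. For a rate $\nu\le1$, play
$$p_{t,f}\propto\chi_t^\top e^{\nu R_{t-1,f}}\chi_t.$$
The Golden–Thompson inequality, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$\operatorname{tr}e^{\nu R_{t,f}}\le\operatorname{tr}e^{\nu R_{t-1,f}}+(\nu r_{t,f}+\nu^2)\,\chi_t^\top e^{\nu R_{t-1,f}}\chi_t.$$
Since $\sum_fp_{t,f}r_{t,f}=0$, the sum of these traces grows by a factor of at most $1+\nu^2$ per round. Optimizing $\nu$ yields
$$\lambda_{\max}(R_{T,f})\le2\sqrt{T\ln(d_0|\mathcal F|)}.\tag{2}$$
(If the optimal rate exceeds 1, this bound is trivial.)

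Now $\mathrm{Reg}(g,f)$ is at most $\theta_g^\top R_{T,f}\theta_g$ plus the left side of (1). Replacing $\delta$ by $\delta/4$ proves the bound. The constant coordinate represents $\Omega$ exactly. ∎

**Corollary 3.** *With time $D^k|\mathcal F|$ per round and the same success probability, one can guarantee regret $O(k(\varepsilon+\delta))T+D^k\sqrt{T\ln(2|\mathcal F|)}$ on every Boolean combination of $k$ halfspaces. In particular, for binary classification with adversarial labels $y_t$, all halfspaces $g,g'$ satisfy*
$$\sum_{t:\,x_t\in g}\big(\hat\ell_t-\mathbf 1[g'(x_t)\ne y_t]\big)\le O(\varepsilon+\delta)T+D\sqrt T.$$

*Proof.* Use the features $\chi_t^{\otimes k}$. For each sign pattern of $g_1,\dots,g_k$, multiply the corresponding factors $\langle\theta_{g_i},\chi_t\rangle$ or $1-\langle\theta_{g_i},\chi_t\rangle$. Each such product is linear in $\chi_t^{\otimes k}$. The sum of their squares over the accepted patterns lies in $[0,1]$. It is within $O(k\delta)$ of the Boolean combination whenever all $k$ margin conditions hold. Now apply (2).

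For classification, take the two constant experts and add the regrets on $g\cap g'$ and $g\setminus g'$. ∎

### 3.2 Subgroup regret with one-sided feedback

In the pay-for-feedback model of [BL20], the learner sees the losses only in rounds where it chooses to incur loss 1. An algorithm for this model also works for apple tasting: it predicts the positive outcome whenever it wants feedback.

**Theorem 4.** *In the pay-for-feedback model, the bound of Theorem 2 for halfspaces holds in expectation for each $g$ and $f$.*

*Proof.* The features do not depend on feedback. Pay independently with probability $\delta$ in each round, at expected cost at most $\delta T$. Update with $r_{t,f}$ in paid rounds and with zero otherwise, and call the resulting matrices $\hat R_{T,f}$. They satisfy (2).

The difference $R_{T,f}-\hat R_{T,f}/\delta$ is a sum of martingale differences, so its expected Frobenius norm is at most $\sqrt{T/\delta}$. Since $1/\delta\le D$, the claim follows from (1) after rescaling $\delta$. ∎

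## 4 Building the decomposition online

The construction rests on three observations.

1. Points in certain regions can be sent to a subproblem with much smaller volume. This cannot happen to any one point very often.
2. By selecting a few such regions online, we can force the remaining points to be well spread.
3. If well-spread points crowd around a hyperplane, we can generate a list that contains an improved estimate of its normal.

Each batch on which a halfspace has a poor margin therefore improves our estimate of that halfspace, and the estimate remains valid for later batches. We use the parameters
$$K=\lceil n^{1/7}\rceil,\qquad J=\lceil n/K\rceil,\qquad\beta=(\delta/n)^{10},\qquad\tau=n^{-3(K+1)}.$$
Let $I=O(K\ln n)$ be the least integer with $2^{-I}\sqrt{2n}\le\tau/4$.

### 4.1 A volume potential

Let $W\subseteq\Omega$ be nonempty, with linear span $V$ of dimension $d$. Write $\det_V$ for determinants computed in the coordinates of a basis of the lattice $V\cap\mathbb Z^n$. Define
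$$\Phi(W)=2d+\max_{c\ge0}\Big\{\ln{\det}_V\Big(\sum_{x\in W}c_xxx^\top\Big)-\sum_{x\in W}c_x\Big\}.$$
Scaling shows that the optimal weights sum to $d$. Let $A$ be the optimal matrix, viewed as an operator on $V$, and put
$$\xi(x)=\sqrt d\,A^{-1/2}x,\qquad Q(x)=\xi\xi^\top-\mathrm{Id},\qquad\mathcal E(W)=\{x\in\Omega\cap V:|\xi(x)|^2\le d+1\}.$$
Set $\Phi(\emptyset)=0$ and $\mathcal E(\emptyset)=\emptyset$. The next two lemmas are proved in Appendix A.

**Lemma 5.** *For nonempty $W$ and $W'$:*

*(a) $0\le\Phi(W)\le2n\ln n$. If $W'\subseteq W$ spans dimension $d'$, then $\Phi(W')\le\Phi(W)-(d-d')$.*

*(b) $W\subseteq\mathcal E(W)$ and $\Phi(\mathcal E(W))\le\Phi(W)+1$. Adding to $W$ a point outside $\mathcal E(W)$ increases $\Phi$ by at least $1/(8n^2)$.*

*(c) Suppose $W'\subseteq\mathcal E(W)$ and $\langle M,Q(x)\rangle\ge h>0$ on $W'$, for a symmetric $M$ with $\|M\|_F\le1$. Then $\Phi(W')\le\Phi(W)-h/2+2$.*

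*(d) If $W'\subseteq W$, any linear functional on the span of $W'$ that is bounded by 1 on $W'$ extends to one bounded by $\sqrt{en}\,e^{(\Phi(W)-\Phi(W'))/2}$ on $W$.*

In particular, a set that grows only by points outside its current $\mathcal E$ grows at most $n^4$ times.

**Lemma 6.** *For every nonempty $W$, halfspace $g$ and $k>0$, there is a linear functional $z$ with $|z|\le1$ and $(2g-1)z\ge0$ on $W$, such that the set $\{x\in W:|z(x)|<n^{-3(k+1)}\}$ is empty or has potential at most $\Phi(W)-k$.*

### 4.2 Filtering an adversarial sequence

A *filter* has a family of regions, which are subsets of $\Omega$ revealed over time, and it *selects* some of them. Several filters may run at once. An arriving point is *diverted* if it lies in a selected region, and is *retained* otherwise. A *window of length $N$* ends when $N$ points have been retained.

The filters below take time polynomial in $n$, $1/b$ and the size of the family, per point. Both lemmas are proved in Appendix B.

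**Lemma 7.** *Let $b\in(0,1)$ and $N\ge8n^2/b$, and let the family have at most $e^{n^2}$ regions. There is a filter that selects at most $n^5/b^2$ regions and fails with probability at most $n^3e^{-n^2}/b$. Unless it fails, each region contains at most $bN$ of the points retained after that region was revealed.*

The second filter controls all caps in a feature space while examining only a subexponential family.

**Lemma 8.** *Let $\Theta$ map a subset of $\Omega$ to $\mathbb R^m$, with $m\le n^2$ and $|\Theta|\le R$. Suppose $1/b\le D$, $N\ge n^{10}/b$, and the positive numbers $\theta,a$ and integer $\kappa$ satisfy*
$$a\ge5\theta,\qquad a^2\ge5\theta R/\sqrt\kappa,\qquad R\le na.$$
*There is a filter with at most $(2n^5/b)^\kappa$ regions, each of the form $\{\langle e,\Theta\rangle>\theta\}$ with $|e|=1$, that selects at most $n^{17}/b^2$ of them. It is overwhelmingly likely that, for every unit $e$, at most $bN$ retained points satisfy $\langle e,\Theta\rangle\ge a$.*

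### 4.3 Recovering a crowded hyperplane

Put $a_0=5(nK^3)^{1/4}$. Call a multiset $X$ of vectors with $|\xi|^2\le2n$ *regular* if its uniform distribution satisfies
$$\Pr[\langle e,\xi\rangle\ge5\sqrt{jK}]\le\beta^j,\qquad\Pr[\langle M,\xi\xi^\top-\mathrm{Id}\rangle\ge a_0]\le\beta\tag{3}$$
for all unit $e$, all integers $j\ge1$, and all $M$ with $\|M\|_F=1$.

**Lemma 9.** *There are a number $\eta=\Theta(\varepsilon/\sqrt{K\Lambda})$ and a procedure that, given a regular $X$, lists at most $D$ pairs $(w_0,\rho)$ in time $D|X|$, with $\rho\in\{1,2^{-1},\dots,2^{-I}\}$. Suppose a fixed $w$ with $|w|\le1$ and a scale $\rho=2^{-i}$ with $0\le i<I$ satisfy*
$$\Pr[|\langle w,\xi\rangle|\le\eta\rho]\ \ge\ \varepsilon\Pr[\langle w,\xi\rangle>0]+\delta.\tag{4}$$
*Then, with probability at least $1-e^{-n^3}$, the list contains a pair $(w_0,\rho/2)$ with $|w-w_0|\le\rho/2$.*

The procedure guesses a very noisy copy of $w$. It then uses the points near the hyperplane to estimate the noise, and subtracts that estimate. Appendix C gives the proof.

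### 4.4 The algorithm

The algorithm maintains a tree, and every point enters at the root. Each region selected at a node gets its own child. A diverted point is passed to the child of one selected region that contains it. Every node operates as follows.

1. **Phases.** The node keeps a set $W$, initially empty. A point outside $\mathcal E(W)$ is added to $W$ and begins a new phase, in which all other state is reset. Within a phase, $W$ and $\xi$ are fixed.

2. **Windows.** A phase is a sequence of windows, and each window is a cell. If $r$ points have been retained earlier in the phase, the next window has length $N=N_0+\lfloor\delta r/n\rfloor$, where $N_0=\lceil n^{10}\beta^{-J}\rceil$.

3. **Cap filters.** Each window runs these instances of Lemma 8 on $\mathcal E(W)$:

   | $\Theta$ | $R$ | $\theta$ | $\kappa$ | $a$ | $b$ |
   |---|---|---|---|---|---|
   | $\xi$, for each $1\le j\le J$ | $\sqrt{2n}$ | $\sqrt{jK}$ | $\lceil n/(jK)\rceil$ | $5\sqrt{jK}$ | $\beta^j$ |
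   | $Q$ | $2n$ | $K$ | $J$ | $a_0$ | $\beta$ |

4. **Estimates.** The phase keeps a set $\mathcal L$ of pairs, initially $\{(0,1)\}$. When a window is complete, the node runs Lemma 9 on its points and adds the output to $\mathcal L$.

5. **Slab filter.** For each $(w_0,2^{-I})\in\mathcal L$, let $S(w_0)=\{x\in\mathcal E(W):|\langle w_0,\xi\rangle|\le\tau/2\}$. The phase keeps a set $H(w_0)$, initially empty, and adds to it any retained point of $S(w_0)\setminus\mathcal E(H(w_0))$. Each window runs Lemma 7 with $b=\beta$. The region $\mathcal E(H(w_0))$ is revealed at the start of the window and whenever it changes, provided $\Phi(H(w_0))\le\Phi(W)+1-K$.

6. **Maps.** When a window opens, it announces for each $(w_0,\rho)\in\mathcal L$ the map
$$u(x)=\frac13\Big(\operatorname{clip}_{[-2,2]}\frac{\langle w_0,\xi\rangle}{\rho\sqrt{2n}},\ \frac{\xi}{\sqrt{2n}}\Big),$$
extended by zero outside $\mathcal E(W)$.

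*Proof of Theorem 1.* **Size.** Define the height of a node as the potential of its region, where the root has region $\Omega$. The height is at least $\Phi(W)$. Give children from the $j$-th linear filter type $j$, and all other children type 1.

A nonempty child of type $j$ has height at most $\Phi(W)-jK/4$. For the cap filters this is Lemma 5(c), taking $M=ee^\top$ and $h=jK-1$ in the linear case. For the slab filter it is Lemma 5(b). The types along any path therefore sum to at most $8n\ln n/K$. In particular, every point is retained somewhere.

A node has at most $n^4$ phases, each with $O(n^2/\delta)$ windows. It thus has $(n/\delta)^{O(j)}$ children of type $j$. Summing over sequences of types bounds the number of nodes and cells by $\exp(O(n\Lambda^2/K))\le D$. All families and lists have size at most $D$, so the total time is at most $DT$.

**Probability.** For each phase and halfspace $g$, apply Lemma 6 to $\mathcal E(W)$ with $k=K$. Write the resulting functional as $\langle w,\xi\rangle$. The optimal weights satisfy $\sum c_x\xi\xi^\top=d\cdot\mathrm{Id}$ and $\sum c_x=d$, so $|w|\le1$.

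The vector $w$ is fixed before any list of the phase is drawn. By a union bound over cells and halfspaces, with probability at least $1-2^{-n}$ all filters succeed and Lemma 9 succeeds for all these vectors. Every complete window is then regular. (For $j>J$, the first event in (3) is empty.)

**Margins.** Fix $g$ and a phase. In each window choose an announced pair with $|w-w_0|\le\rho$ and $\rho$ as small as possible, and take $v=\frac12(1,(w-w_0)/\rho)$.

If no clipping occurs, then $\langle v,u(x)\rangle=\langle w,\xi\rangle/(6\rho\sqrt{2n})$. If clipping occurs, it has the sign of $\langle w,\xi\rangle$ and magnitude at least $1/6$. So the margin condition holds with $\gamma=\eta/(6\sqrt{2n})$ unless $|\langle w,\xi\rangle|\le\eta\rho$. Call such a point an error.

Suppose $\rho>2^{-I}$. If a complete window $X$ has more than $\varepsilon|g\cap X|+\delta N$ errors, then (4) holds, and all later windows of the phase have scale at most $\rho/2$. This happens at most $I$ times.

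Suppose $\rho=2^{-I}$. Then every error lies in $S(w_0)$, and $S(w_0)\subseteq\{|\langle w,\xi\rangle|<\tau\}$. By Lemmas 5 and 6, every nonempty $H(w_0)$ passes the test in step 5. Each error is therefore either added to $H(w_0)$ or lies in one of at most $n^4$ revealed regions. The window has at most $n^4(\beta N+1)\le\delta N$ errors.

Allowing also for one incomplete window, a phase that retains $r$ points, of which $r_g$ lie in $g$, has at most
$$\varepsilon r_g+\delta r+(I+1)(N_0+\delta r/n)\le\varepsilon r_g+2\delta r+D$$
errors. Each point is retained exactly once, so summing over phases proves the theorem. ∎

## 5 An impossibility result for polynomial time

Protecting small halfspace subgroups is at least as hard as learning polyhedra.

**Theorem 10.** *Consider classification with the two constant experts. Suppose that, for every $\delta$, some algorithm with horizon $T$ and total time $t(n,\delta)$ has expected regret at most $\mathbb E[T(g)]/2+\delta T$ on each halfspace and at most $\delta T$ on $\Omega$. Then unions of $r$ halfspaces are PAC learnable in time polynomial in $n$, $r$, $t(n,1/(24r))$ and the inverse accuracy.*

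*Proof.* By boosting [Sch90], it suffices to achieve advantage $\Omega(1/r)$. If the labels are unbalanced by $\Omega(1/r)$, a constant hypothesis does so.

Otherwise, resample so that one third of the examples are positive. Use the algorithm's state at a uniformly random round as the hypothesis. Let $\pi_1$ and $\pi_0$ be its probabilities of predicting 1 on positive and negative examples.

The overall guarantee against the constant 0 gives $(2\pi_0-\pi_1)/3\le\delta$. Some halfspace in the union has mass at least $1/(3r)$, and all its labels are positive. Its guarantee against the constant 1 gives $\pi_1/3\ge1/(6r)-\delta$. With $\delta=1/(24r)$, these imply $\pi_1-\pi_0\ge1/(8r)$. Repetition and validation give the weak learner. ∎

Klivans and Sherstov show that intersections of $n^c$ halfspaces, for any fixed $c>0$, cannot be learned in polynomial time unless the $\tilde O(n^{1.5})$-unique shortest vector problem is easy [KS09]. Complementing turns intersections into unions, so under that assumption $D$ cannot be replaced by $\mathrm{poly}(n/\delta)$. They also prove a statistical query lower bound of $2^{\Omega(\sqrt n)}$ for intersections of $\sqrt n$ halfspaces [KS07], which suggests that a power of $n$ in the exponent is needed.

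## 6 Conclusions

All halfspace subgroups, including very small ones, can be protected against adversarial arrivals with subexponential time and horizon. The result is a complexity bound and is far from practical. We do not know whether the exponent $6/7$ can be lowered to $1/2$. Corollary 3 also has error proportional to $T$, and it remains open to make that error proportional to $T(g)$ when the predictors are implicit halfspaces too.

## References

- [AAK+24] K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, J. Ziani. Oracle efficient algorithms for groupwise regret. ICLR 2024.
- [AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
- [APS26] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.
- [BKS+06] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. JMLR, 2006.
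- [BL20] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS 2020.
- [Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.
- [BM07] A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- [DHL24] S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. NeurIPS 2024.
- [DKR25] I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- [EH27] H. Esfandiari, M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
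- [FSSW97] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC 1997.
- [FT87] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica, 1987.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- [HHJ24] D. Hsu, J. Huang, B. Juba. Distribution-specific auditing for subgroup fairness. FORC 2024.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- [KNRW18] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML 2018.
- [KS07] A. Klivans, A. Sherstov. Unconditional lower bounds for learning intersections of halfspaces. Machine Learning, 2007.
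- [KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- [KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- [PV26] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
- [Sch90] R. Schapire. The strength of weak learnability. Machine Learning, 1990.
- [She11] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

## A Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Let $V'\subseteq V$ be spanned by integer points and have codimension $k=d-d'$. Choose $x_1,\dots,x_k\in W$ that, together with $V'$, span $V$. For any positive definite $B$ on $V'$,
$${\det}_V\Big(B+\sum_{i\le k}x_ix_i^\top\Big)\ge{\det}_{V'}B.\tag{5}$$
To see this, extend a basis of $V'\cap\mathbb Z^n$ to a basis of $V\cap\mathbb Z^n$. The ratio of the two sides is the squared determinant of the last $k$ coordinates of the $x_i$, which is a positive integer. Below, $V'$ is the span of $W'$ and $A'$ is its optimal matrix.

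(a) Unit weights on $d$ independent points give $\Phi(W)\ge d$. The lattice has covolume at least 1 and $\operatorname{tr}A\le dn$, so $\det_VA\le n^d$. Applying (5) to $A'$ gives the second claim.

(b) First-order optimality gives $x^\top A^{-1}x\le1$ on $W$. If $B$ is the optimal matrix of $\mathcal E(W)$, then $\ln\det(A^{-1}B)\le\operatorname{tr}(A^{-1}B)-d\le1$.

A new point outside $V$ increases $\Phi$ by at least 1, by (a). A new point in $V$ with $\ell=x^\top A^{-1}x>1+1/d$ can be given weight $1-1/\ell$. This increases the objective by
$$\ln\ell-1+1/\ell\ge(1-1/\ell)^2/2\ge1/(8n^2).$$

(c) Let $B=A'+\sum_{i\le k}x_ix_i^\top$, and use coordinates in which $A=\mathrm{Id}$. Put $P=\mathrm{Id}-M/2$. Then
$$\ln\det B\le\langle P,B\rangle-d-\ln\det P,\qquad-\ln\det P\le\tfrac12\operatorname{tr}M+\tfrac14.$$
The weights in $A'$ sum to $d'$, so
$$\langle P,B\rangle\le\frac{d'}d\Big(d+1-\frac{\operatorname{tr}M+h}2\Big)+\frac{3k}2.$$
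Since $W'$ is nonempty, $\operatorname{tr}M+h\le d+1$. Substituting gives $\ln\det B\le k-h/2+2$. By (5), $\Phi(W')\le\Phi(W)-k+\ln\det B$, which proves (c).

(d) Call the functional $z$. By Hahn–Banach, it has an extension bounded on $W$ by $\zeta=\max z(y)$, where $y$ ranges over $\operatorname{conv}(\pm W)\cap V'$. Take a maximizer $y$.

Since $z^\top A'z\le d'$, Cauchy–Schwarz gives $y^\top A'^{-1}y\ge\zeta^2/n$. Also, $yy^\top$ is dominated by a convex combination of the matrices $xx^\top$ with $x\in W$. Add this combination and the $k$ completing points to $A'$, for total weight $d+1$. Applying (5) to $A'+yy^\top$ gives $\Phi(W)\ge\Phi(W')-1+\ln(\zeta^2/n)$. ∎

*Proof of Lemma 6.* We use induction on $|W|$. Let $z_0$ represent $g$, scaled so that $\max_W|z_0|=1$. Put $W_1=\{x\in W:|z_0(x)|\le1/n\}$ and $\Delta=\Phi(W)-\Phi(W_1)$. If $W_1$ is empty or $\Delta\ge k$, take $z=z_0$.

Otherwise, we first note that $\Delta\ge1$. If $W_1$ has a smaller span, this is Lemma 5(a). If it has the same span, Lemma 5(d) applied to $nz_0$ gives $\Delta\ge\ln n-1$.

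Take $z_1$ from the induction hypothesis for $W_1$ and $k-\Delta$. Extend it so that $|z_1|\le\zeta=\sqrt{en}\,e^{\Delta/2}$ on $W$, and put
$$z=\tfrac12\big(z_0+z_1/(2n\zeta)\big).$$
Then $|z|\le1$ on $W$. Outside $W_1$, it has the correct sign and $|z|\ge1/(4n)$. On $W_1$ the two summands never have opposite signs, so $|z|\ge|z_1|/(4n\zeta)\ge n^{-3\Delta}|z_1|$. Hence the exceptional set of $z$ is contained in that of $z_1$, which is empty or has potential at most $\Phi(W_1)-(k-\Delta)=\Phi(W)-k$. ∎

## B Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Divide the window into epochs of $\ell=\lfloor bN/(4n^2)\rfloor$ retained points. There are at most $2N/\ell\le16n^2/b$ epochs. Treat a region as empty until the first epoch that starts after it is revealed. At the start of an epoch, give it weight $e^{c/\ell}$, where $c$ counts the retained points it has contained so far.

Select $\lceil32n^2/b\rceil$ regions independently, in proportion to their weights. Except with probability $2^ne^{-2n^2}$, they cover every $x\in\Omega$ whose containing regions carry at least a $b/16$ fraction of the weight. Every point retained in the epoch then lies in less than that fraction.

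Since $e^z\le1+2z$ on $[0,1]$, the total weight grows by a factor of at most $1+b/8$ per epoch. Every final count is therefore at most $\ell n^2+bN/4\le bN/2$. The epoch in which a region is revealed adds at most $\ell$ uncounted points. ∎

*Proof of Lemma 8.* Mark each retained point independently with probability $n^5/(bN)$. It is overwhelmingly likely that at most $2n^5/b$ points are marked, and we stop marking at that number. For every average $y$ of the features of $\kappa$ marked points, with repetition allowed, reveal the region
$$B(y)=\{x:\langle y,\Theta(x)\rangle>\theta|y|\}.$$
Run Lemma 7 with parameter $b/n^6$.

Fix a cap $\{\langle e,\Theta\rangle\ge a\}$. For the analysis, maintain a list of *update points* in the cap, and let $z$ be the mean of their features. Call a retained point of the cap a *candidate* if the list is empty or $\langle z,\Theta(x)\rangle<|z|^2/2$. Each marked candidate becomes an update point.

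**There are few updates.** The sum $s_i$ of the features of the first $i$ update points satisfies
$$|s_{i+1}|^2\le(1+1/i)|s_i|^2+R^2.$$
Hence $|s_i|^2/i\le R^2(1+\ln i)$. Since $|s_i|\ge ia$ and $R\le na$, there are at most $n^3$ updates.

**There are few candidates.** Marks are drawn after a point is retained. Thus $bN/2$ candidates would produce more than $n^3$ updates, except with probability $e^{-\Omega(n^5)}$. Caps cut out only $2^{O(n^3)}$ subsets of $\Omega$, so this bound holds for all of them at once.

**The other points lie in few regions.** Fix one value of $z$, and note that $|z|\ge a$. Let $y$ be the average of the features of $\kappa$ independent uniform update points. Then $\mathbb Ey=z$ and
$$\theta\,\mathbb E|y|\le\theta|z|+\theta R/\sqrt\kappa\le2|z|^2/5.$$
By Carathéodory's theorem, $(z,\mathbb E|y|)$ is a convex combination of $m+2$ pairs $(y,|y|)$. Every point with $\langle z,\Theta(x)\rangle\ge|z|^2/2$ lies in one of the corresponding regions $B(y)$, all of which are already revealed.

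The cap therefore contains at most $n^3(m+2)bN/n^6\le bN/2$ retained points that are not candidates. ∎

## C Proof of Lemma 9

**A smooth step.** Let $q=\lceil\Lambda\rceil$, $\psi(t)=(\sin t/t)^{2q}$ and $\bar\psi=\psi+4^{-q}$. We need the following facts:

- $0\le\psi\le1$, $\int\psi\le\pi$, and $\psi(t)\ge1/2$ for $|t|\le q^{-1/2}$.
- For $t\le0$, $\int_{-\infty}^t\psi\le2\bar\psi(t)$. This holds because $\psi$ increases on $[-2,0]$ and $\psi(t)\le t^{-2q}$.
- $|\psi^{(k)}|\le(4q)^k\bar\psi$ for all $k$.

For the last fact, all derivatives of $\sin t/t$ are bounded by 1. Leibniz's rule gives $|\psi^{(k)}|\le(2q)^k|\sin t/t|^{\max(2q-k,0)}$. Now separate the cases $|\sin t/t|\ge1/2$ and $|\sin t/t|<1/2$.

Let $\omega$ be a sum of $2q$ independent uniform variables on $[-1,1]$, so that $\psi(t)=\mathbb E\cos\omega t$. For an antiderivative $f$ of $\psi$, define
$$f_\sigma(t)=f(0)+\mathbb E\big[e^{\sigma^2\omega^2/2}\sin(\omega t)/\omega\big].$$
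Smoothing $f_\sigma$ with Gaussian noise of variance $\sigma^2$ gives exactly $f$.

Set $\eta=\varepsilon/(C_1\sqrt{Kq})$ for a large absolute constant $C_1$. Our standing assumptions give $1/n\le\eta\le1$.

**One halving step.** Suppose (4) holds and we know $w_0$ with $|w-w_0|\le\rho$. Divide both vectors by $\rho$, and write $Z=\langle w,\xi\rangle$. Let
$$p=\Pr\big[\,|Z|>1/n\ \big|\ |Z|\le n\,\big].$$
We show how to produce a vector within $1/2$ of $w$ with probability at least
$$\exp\big(-O(n^{6/7}\Lambda\,(p+1/K)/\varepsilon)\big).\tag{6}$$

Let $X'=\{\xi\in X:|\langle w_0,\xi\rangle|\le2\sqrt n\}$. It contains $\{|Z|\le\eta\}$ and is contained in $\{|Z|\le n\}$. Write $\mathbb E'[h]=\mathbb E_X[h\mathbf 1_{X'}]$. Let $\hat p$ be the least positive multiple of $1/K$ that is at least $p$, and put
$$\lambda=C_1\sqrt K\,\hat p/\varepsilon,\qquad\mu=\mathbb E'\psi(\lambda Z).$$
Since $\lambda\eta\le q^{-1/2}$, condition (4) gives $\mu\ge(\varepsilon\Pr[Z>0]+\delta)/2$. In particular, $\mathbb E'\bar\psi(\lambda Z)\le2\mu$.

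We choose the antiderivative $f$ so that
$$\mathbb E'|f(\lambda Z)|=O(\hat p\mu/\varepsilon).\tag{7}$$

- If $p>1/2$, take $f(t)=\int_{-\infty}^t\psi$. The left side is at most $\pi\Pr[Z>0]+4\mu$.
- If $p\le1/2$, take $f(t)=\int_0^t\psi$. At most a $p$ fraction of $X'$ has $|Z|>1/n$. So $\mu\ge\Pr[X']/4$, and the left side is at most $(\pi p+\lambda/n)\Pr[X']$.

Put $L=5\sqrt{2nK}$. For another large constant $C_2$, define $s$ by
$$1/s=C_2\big(a_0^2+q\lambda\sqrt{nL}\big)=O(n^{6/7}\Lambda\hat p/\varepsilon).$$
The estimator is $y-b(y)/\mu$, where
$$b(y)=\lambda^{-1}\,\mathbb E'\big[f_{\lambda\sqrt s|\xi|}(\lambda\langle y,\xi\rangle)\,\xi\big].$$

**Analysis for an ideal guess.** Suppose first that $y=w+\sqrt sG$, with $G$ standard Gaussian. Let $b_k$ be the degree-$k$ part of the Hermite expansion of $b$ in $G$. Since $f_\sigma$ smooths to $f$, the Hermite coefficients are derivatives of $f$, and
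$$b_0=\lambda^{-1}\mathbb E'[f(\lambda Z)\xi],\qquad b_1=\sqrt s\,\mathbb E'[\psi(\lambda Z)\xi\xi^\top]G,$$
$$\mathbb E_G|b_k|^2=\frac{s^k\lambda^{2k-2}}{k!}\,\mathbb E'\mathbb E'\big[\psi^{(k-1)}(\lambda Z)\,\psi^{(k-1)}(\lambda Z')\,\langle\xi,\xi'\rangle^{k+1}\big].$$
The identity part of $b_1$ cancels the noise in $y$. With $Q=\xi\xi^\top-\mathrm{Id}$,
$$y-b(y)/\mu-w=-\frac1\mu\Big(b_0+\sqrt s\,\mathbb E'[\psi(\lambda Z)Q]\,G+\sum_{k\ge2}b_k\Big).\tag{8}$$

We bound the three terms. By (3), every function $h$ on $X$ satisfies
$$|\mathbb E h\xi|\le5\sqrt K\,\mathbb E|h|+4n\beta\|h\|_\infty,\qquad\|\mathbb E hQ\|_F\le a_0\,\mathbb E|h|+4n\beta\|h\|_\infty.\tag{9}$$
The terms containing $\beta$ are negligible, because $\mu\ge\delta/2$ and $\lambda\ge1/n$.

By (7) and (9), $|b_0|=O(\mu/C_1)$. The second term inside the parentheses in (8) has mean square at most $4sa_0^2\mu^2\le4\mu^2/C_2$.

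For the third term, put $\alpha=s(4q\lambda)^2$ and $\iota=|\langle\xi,\xi'\rangle|$. The derivative bound gives
$$\sum_{k\ge2}\mathbb E_G|b_k|^2\le s\alpha\,\mathbb E'\mathbb E'\big[\bar\psi(\lambda Z)\bar\psi(\lambda Z')\,\iota^3e^{\alpha\iota}\big].$$
Moreover $\alpha L=O(q\lambda\sqrt{L/n})=O(n^{-1/7}\Lambda/\varepsilon)$, so $\alpha L\le1$. By (9) and $a_0\le\sqrt n$, the pairs with $\iota\le L$ contribute at most
$$e\,s\alpha L\,\big\|\mathbb E'[\bar\psi(\lambda Z)\xi\xi^\top]\big\|_F^2=O(s\alpha Ln\mu^2)=O(\mu^2/C_2^2).$$
By (3), the pairs with $L\sqrt j<\iota\le L\sqrt{j+1}$ have probability at most $2\beta^j$. Over all $j\ge1$ they contribute
$$O\Big(s\alpha n^3\sum_{j\ge1}\beta^je^{\sqrt{j+1}}\Big)=O(s\alpha\mu^2),$$
which is smaller still.

For large $C_1$ and $C_2$, the vector (8) thus has mean square at most $1/100$. With probability at least $1/2$, its norm is at most $1/3$ and $|G|\le2\sqrt n$. In that event $|b(y)|/\mu\le3\sqrt n$. Replacing $\mu$ by an approximation within a factor $1+1/n$ then keeps the error below $1/2$.

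**The actual guess.** The procedure guesses $\hat p$, the choice of $f$, and such an approximation of $\mu\in[\delta/2,1]$. There are $O(Kn\Lambda)$ possibilities. It then draws $y$ from $\mathcal N(w_0,s\,\mathrm{Id})$.

The density of $\mathcal N(w,s\,\mathrm{Id})$ relative to this distribution has second moment $e^{|w-w_0|^2/s}\le e^{1/s}$. By Cauchy–Schwarz, the successful event has probability at least $e^{-1/s}/4$. This proves (6).

**Iteration.** Start from $(0,1)$, perform $I$ halving steps, and list every iterate with its scale. If (4) holds at $\rho$, it holds at every larger scale. It remains to sum the values of $p$ over those scales.

Return to the original units and let $F(z)=\Pr[|\langle w,\xi\rangle|\le z]$. At scale $\rho'$,
$$p=1-\frac{F(\rho'/n)}{F(n\rho')}\le\ln F(n\rho')-\ln F(\rho'/n).$$
Each number lies in $O(\ln n)$ of the intervals $[\rho'/n,n\rho']$, and $F(\rho)\ge\delta$. The scales $\rho'\ge n\rho$ therefore contribute $O(\ln n\,\ln(1/\delta))$ in total. The other $O(\ln n)$ scales contribute at most 1 each.

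Since $I/K=O(\ln n)$, the sum of $p+1/K$ over all steps is $O(\Lambda^2)$. By (6), one run reaches accuracy $\rho/2$ with probability at least $\exp(-O(n^{6/7}\Lambda^3/\varepsilon))=1/D$. Taking the union of $n^3D$ independent runs proves the lemma. ∎
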